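# Minimax regression for continuous time processes with values in functional spaces: from logarithmic to parametric rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary covariate process with values in a semi-metric space is observed on $[0,T]$, together with a bounded response. For every covariate process with summable $\rho$-mixing coefficients, we determine the pointwise minimax risk of Hölder regression up to constants. The parametric rate is attainable if and only if the covariate has a square integrable local time at the point. For Gaussian covariates in a Banach space, we turn this into an integral test on mutual information. We then show that every nondegenerate Gaussian measure on a separable Hilbert space is the marginal law of a continuous stationary Gaussian process for which the rate is parametric at almost every point. Finally, we compute the rates for a one-parameter family of processes having the same marginal law, for instance Wiener measure. The rate is first parametric, then polynomial with an explicit exponent that takes every value in $]0,1/2[$, and then logarithmic.

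**Keywords:** continuous time process; functional regression; minimax rate; local time; phase transition

**Classification:** 62G08, 62C20, 62R10, 60G15

## 1. Introduction

Observing a whole trajectory can make a nonparametric problem as easy as a parametric one. This was discovered in [8] for density estimation and developed in [5], [6] and [3]. Functional covariates have the opposite effect: with independent infinite-dimensional data, the rates for Hölder regression are typically logarithmic, see [14], [19] and [20]. Polynomial rates are obtained in [16], but for supersmooth regression functions.

The two subjects meet in the work of B. Maillot and C. Chesneau [18], see also [9]. They reach the parametric rate in a semi-metric space under a condition of Castellana–Leadbetter type on small balls, their condition (D.3) (a). Their example satisfying it is a locally bi-Lipschitz image of an $\mathbb R^n$-valued process. This leaves three questions. Can continuous observation really overcome infinite dimension? Is such a condition necessary? What is the best rate when it fails?

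We answer these questions for the pointwise risk. We first give a formula for the minimax risk that holds for each covariate process separately, with no assumption on densities or small balls. We then evaluate it for infinite-dimensional Gaussian processes. The parametric rate does occur. Between it and the logarithmic rate lies a third regime, with polynomial rates whose exponent does not depend on the Hölder exponent of the regression function.

Section 2 describes the model. Section 3 states the results and compares them with earlier work, and Section 4 treats three examples. The proofs are in Section 5, and Section 6 is a summary.

## 2. Statistical framework and assumptions

**2.1 Statistical framework.** Let $(\mathcal H,d)$ be a separable semi-metric space, so that $d$ satisfies the triangle inequality but may vanish off the diagonal. Closed balls are denoted by $\mathcal B(x,h)$. A *design* is a strictly stationary $\mathcal H$-valued process $X=(X_t)_{t\in\mathbb R}$ with right-continuous paths. We write $\mu$ for the law of $X_0$, and fix $x$ in the support of $\mu$ and $\eta\in]0,1]$.

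For a stationary process $Z$, let $\rho_Z(k)$ be the maximal correlation between the completed $\sigma$-fields $\sigma(Z_t,t\le0)$ and $\sigma(Z_t,t\ge k)$. Put $S(Z)=\sum_{k\ge0}\rho_Z(k)$. Throughout, $S$ is a fixed number with
$$S(X)+2\le S<\infty .$$
The model $\mathcal P$ consists of the measurable, strictly stationary pairs $(X,Y)$ such that $X$ has the given law, $|Y_t|\le1$, $S(X,Y)\le S$, and $r(u)=E(Y_0|X_0=u)$ has a version satisfying
$$|r(u)-r(v)|\le d(u,v)^\eta .$$
For $T\ge2$, the minimax risk is
$$R_T(x)=\inf_{\widehat r}\sup_{\mathcal P}E|\widehat r-r(x)|.$$
The infimum is over measurable functions of the values and time integrals of $(X_t,Y_t)_{0\le t\le T}$. Estimators may depend on the law of $X$.

A *weight* is a bounded Borel function $w\ge0$ with $\int w\,d\mu=1$ and
$$b(w):=\int d(u,x)^\eta w(u)\,\mu(du)<\infty .$$
Its occupation time and its kernel estimator are, with $0/0=0$,
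$$A_w=\int_0^1w(X_t)\,dt,\qquad \widehat r_w=\frac{\int_0^{\lfloor T\rfloor}Y_tw(X_t)\,dt}{\int_0^{\lfloor T\rfloor}w(X_t)\,dt}.$$
For an integrable random variable $A\ge0$, set
$$K_T(A)=\sup\{E(AV):\ 0\le V\le1,\ EV^2\le1/T\},$$
and define
$$D_T(x)=\inf_w\{b(w)+K_T(A_w)\}.$$
We call $\ell$ a *local time at $x$* if $A_{w_n}\to\ell$ in $L^1$ for some weights $w_n$ vanishing outside balls $\mathcal B(x,h_n)$ with $h_n\to0$.

**2.2 Assumptions.** The general results need nothing more. The Gaussian results use the following conditions.

**(F)** $\mathcal H$ is a separable Banach space and $X$ is centred Gaussian. There is a subspace $\mathcal L\subset\mathcal H^*$, separating points, such that $E(f(X_t)|X_0)$ is a continuous linear functional of $X_0$ for all $f\in\mathcal L$ and $t\in\mathbb R$.

**(G)** $\mathcal H$ is a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, and $\mu$ is the law of $\sum_k\sqrt{\lambda_k}\,\xi_ke_k$. Here the $\xi_k$ are independent $N(0,1)$, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum\lambda_k<\infty$.

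**(E)** Condition (G) holds and $\lambda_k\asymp k^{-p}$ with $p>1$. We put $\gamma=(p-1)/2$.

Condition (F) holds for every centred Gaussian design in finite dimension. It also holds for those in a Hilbert space whose coordinate processes are independent. Wiener measure on $L^2[0,1]$ satisfies (E) with $p=2$. The paper [18] uses $\alpha$-mixing. For a Gaussian design one has $\rho\le2\pi\alpha$, see [7], so its mixing assumption implies $S(X)<\infty$.

Under (G), write $x_k=\langle x,e_k\rangle/\sqrt{\lambda_k}$ and, for $a\ge0$,
$$\mathcal H_a=\Big\{x\in\mathcal H:\ n^{-1}\textstyle\sum_{k\le n}x_k^2\to a\Big\}.$$
Then $\mu(\mathcal H_1)=1$, and $\mathcal H_0$ contains the Cameron–Martin space.

We now define a family of designs with marginal law $\mu$. For $\theta>0$ and $p>1$, let
$$v_{k,0}=1,\qquad v_{k,j}=\min\{1,(k/(\theta j))^p\}\quad(j\ge1).$$
Let $\zeta_{k,j}$ be independent copies of the process $W_{t+1}-W_t$, where $W$ is a two-sided Wiener process. Their covariance is $(1-|t|)_+$. Set
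$$X^{\theta,p}_t=\sum_{k\ge1}\sqrt{\lambda_k}\,\xi_k(t)e_k,\qquad \xi_k(t)=\sum_{j\ge0}\sqrt{v_{k,j}-v_{k,j+1}}\;\zeta_{k,j}(e^jt).\tag{1}$$
This is a stationary Gaussian process with marginal law $\mu$. It is $1$-dependent, so $S(X^{\theta,p})=1$. At time lag $e^{-j}$, only the coordinates $k<\theta j$ remain correlated. When (E) is assumed, the same $p$ is used in (1).

For $q>0$, $v\in]0,1]$ and $z\ge0$, put
$$\psi_q(v,z)=-\frac{q-1}2\ln v-\frac12\ln\big(v+q(1-v)\big)+\frac{q(q-1)(1-v)z}{2(v+q(1-v))}.$$
A Gaussian integration shows that
$$\psi_q(v,z)=\ln\int\Big(\frac{dN(\pm\sqrt{(1-v)z},\,v)}{dN(0,1)}\Big)^q\,dN(0,1).\tag{2}$$
Hence $\psi_q$ is strictly convex in $q$ when $v<1$, and $\psi_1=0$. It follows that the function
$$J_a(q)=\frac1{q-1}\int_0^1\psi_q(y^p,a)\,dy\quad(q>1),\qquad J_a(1)=\frac{p(p+a)}{2(p+1)},$$
is continuous and strictly increasing on $[1,\infty[$.

## 3. Results

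**Theorem 3.1.** *For every design, every $x$ in the support of $\mu$ and every $T\ge2$,*
$$\tfrac1{14}D_T(x)\le R_T(x)\le5\sqrt S\,D_T(x).$$
*Moreover, for every weight $w$,*
$$\sup_{\mathcal P}E|\widehat r_w-r(x)|\le b(w)+5\sqrt S\,K_T(A_w).\tag{3}$$

The minimax results of [3] concern the worst process in a class of $\mathbb R^n$-valued processes. Here the design is fixed and arbitrary, and a suitable kernel estimator is always rate optimal.

The functional $K_T$ is equivalent to Peetre's $K$-functional for the pair $(L^1,L^2)$. It replaces the usual standard deviation term, which can be far larger. The use of duality to match upper and lower bounds comes from [12] and [21]. Related distribution-by-distribution bounds for a mean appear in [10].

**Corollary 3.1.** *Fix $y\in\mathbb R$. Allow any real response in the model, and put the Hölder condition on $F(y|u)=P(Y_0\le y|X_0=u)$. The minimax risk for $F(y|x)$ then lies between $D_T(x)/28$ and $5\sqrt S\,D_T(x)$.*

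**Theorem 3.2.** *For every design, the following are equivalent:*

1. $\liminf_{T\to\infty}\sqrt T\,R_T(x)<\infty$;
2. $R_T(x)\asymp T^{-1/2}$;
3. *$X$ has a square integrable local time at $x$.*

For real processes, [6] links local times to the parametric rate of density estimators. Theorem 3.2 holds in any semi-metric space, and its necessity part applies to all estimators.

For a Gaussian design, let $\Pi_t$ be the orthogonal projection of the Gaussian Hilbert space of $X$ onto the closure of $\{f(X_t):f\in\mathcal H^*\}$. Put
$$I(t)=-\tfrac12\ln\det(\mathrm{Id}-\Pi_0\Pi_t\Pi_0):=\sum_{m\ge1}\frac{\operatorname{tr}((\Pi_0\Pi_t\Pi_0)^m)}{2m}\in[0,\infty].$$
This is the mutual information of $X_0$ and $X_t$, see [15].

**Theorem 3.3.** *Under (F), the following are equivalent:*

1. $R_T(0)=\mathcal O(T^{-1/2})$;
2. $\int_0^\delta e^{I(t)}dt<\infty$ *for some $\delta>0$;*
3. *there are $\delta>0$ and $g_0\in L^1(]0,\delta[)$ such that $P(X_0\in B,X_t\in B)\le g_0(t)\mu(B)^2$ for $0<t<\delta$ and all balls $B$ centred at $0$.*

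*In that case the rate is parametric at every point of the Cameron–Martin space.*

Thus, for these designs, the short-time part of (D.3) (a) in [18] is necessary as well as sufficient. For real processes, item 2 is Berman's integral condition [1].

The next theorem shows that infinite dimension is no obstacle.

**Theorem 3.4.** *Under (G), $X^{\theta,p}$ has a version with continuous paths. If $x\in\mathcal H_a$, $q\in]1,2]$ and $\theta J_a(q)<1$, then*
$$R_T(x)=\mathcal O(T^{-(1-1/q)}).$$
*In particular, if $\theta<1/J_1(2)$, then $R_T(x)\asymp T^{-1/2}$ for $\mu$-almost every $x$.*

For polynomially decreasing eigenvalues, we find the rate for every $\theta$. Write
$$\omega(\delta)=E\sup_{0\le t\le\delta}\|X_t-X_0\|.$$

**Theorem 3.5.** *Assume (E), and let $X=X^{\theta,p}$ and $x\in\mathcal H_a$. For every $\theta$, we have $\omega(\delta)\asymp(\ln1/\delta)^{-\gamma}$ as $\delta\to0$. Furthermore:*

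**(a)** *If $\theta J_a(2)<1$, then $R_T(x)\asymp T^{-1/2}$.*

**(b)** *If $\theta J_a(1)\le1\le\theta J_a(2)$, let $q_*\in[1,2]$ solve $\theta J_a(q_*)=1$. Then*
$$R_T(x)=T^{-(1-1/q_*)+o(1)}.$$

**(c)** *If $\theta J_a(1)>1$, then $R_T(x)\asymp(\ln T)^{-\eta\gamma}$.*

*The rates in (a) and (b) are attained by the estimator with kernel $\exp(-\|u-x\|^2/(2h_T^2))$ and $h_T=T^{-\ln\ln T}$. It uses no knowledge of $\theta$, $\eta$ or $\mu$.*

The rate in (c) is that of independent data, see [19]. The exponent in (b) is the one for estimating a mean with $q_*$ moments, see [11]. The equation for $q_*$ parallels the moment condition for multiplicative cascades in [17], and our moment bound adapts the martingale argument of [2].

The paths of $X^{\theta,p}$ are very rough. Among Gaussian designs, this roughness is necessary for any gain in rate, and its order is sharp.

**Theorem 3.6.** *Under (E), there is $c_0>0$, depending only on $\mu$, with the following property. If a continuous Gaussian design with marginal law $\mu$ satisfies*
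$$\limsup_{\delta\to0}\,(\ln1/\delta)^\gamma\,\omega(\delta)<c_0,$$
*then $R_T(x)\asymp(\ln T)^{-\eta\gamma}$ for all $a\ge0$ and $x\in\mathcal H_a$.*

**Remark 3.1.** As in [18], the errors $Y_t-r(X_t)$ need not be independent of $X$. Our lower bound uses this freedom: in the least favourable model, $Y_t$ depends on $X$ over $[t-1,t+1]$.

## 4. Examples

**4.1 Functional parametric rate.** Let $\mu$ be Wiener measure on $L^2[0,1]$ and $X=X^{\theta,2}$. Each $X_t$ is then a Brownian curve. With $\beta=1-1/q$, integration gives
$$J_1(q)=\frac32\Big(1-\frac{(1-\beta)(\operatorname{artanh}\sqrt\beta-\sqrt\beta)}{\beta^{3/2}}\Big)=:\mathcal J(\beta).$$
This function increases from $\mathcal J(0)=1$ to $\mathcal J(1/2)=3-\frac3{\sqrt2}\ln(1+\sqrt2)$. Put $\theta_c=1/\mathcal J(1/2)\approx0.885$. For Wiener-almost every curve $x$, Theorem 3.5 reads as follows.

| Parameter | Minimax rate |
|---|---|
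| $\theta<\theta_c$ | $T^{-1/2}$ |
| $\theta_c\le\theta\le1$ | $T^{-\beta+o(1)}$, where $\mathcal J(\beta)=1/\theta$ |
| $\theta>1$ | $(\ln T)^{-\eta/2}$ |

Since $J_0(2)\approx0.754$, the choice $\theta=1.2$ gives a parametric rate on the Cameron–Martin space and a logarithmic rate almost everywhere.

This family also gives an infinite-dimensional example for condition (D.3) (a) of [18]. For $e^{-j}\le t<e^{1-j}$, the correlation of $\xi_k(0)$ and $\xi_k(t)$ lies in $[0,1-v_{k,j}]$. Hence
$$I(t)\le\sum_{k<\theta j}\ln(\theta j/k)\le\theta j .$$
By (7) below, when $\theta<1$ the condition holds with $\varphi(h)=\mu(\mathcal B(0,h))$ and $g_0(t)=(e/t)^\theta\mathbb 1_{t<1}$.

**4.2 Time series prediction.** Section 4.2 of [18] proposes the sliding windows
$$X_t=(W_{t-1+u}-W_{t-1})_{0\le u\le1}.$$
Here $\omega(\delta)=\mathcal O(\sqrt{\delta\ln1/\delta})$. With the $L^2$ distance, Theorem 3.6 gives $R_T(x)\asymp(\ln T)^{-\eta/2}$ at $0$ and at almost every $x$. No estimator can therefore improve the rate by using all the overlapping windows instead of disjoint ones.

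**4.3 Autoregressive process.** Let $X$ be a continuous Hilbert-valued Ornstein–Uhlenbeck process with independent modes. Their correlations are $e^{-\alpha_k|t|}$, and we assume $\inf\alpha_k>0$. Then
$$e^{I(t)}=\prod_k(1-e^{-2\alpha_kt})^{-1/2}.$$
By Theorem 3.3, the rate at $0$ is parametric with one mode, and not with two or more.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. We begin with two lemmas valid for all designs.

**Lemma 5.1.** *For integrable $A\ge0$,*
$$K_T(A)=\min_{M\ge0}\big\{E(A-M)_++T^{-1/2}\|A\wedge M\|_2\big\}.$$
*Also, $T^{-1/2}EA\le K_T(A)\le T^{-(1-1/q)}\|A\|_q$ for $q\in[1,2]$.*

**Lemma 5.2.** **(a)** *Suppose that an event $\Omega_0$ satisfies $P(\Omega_0)\le1/T$. Suppose also that $P(\Omega_0|X_t=u)\ge\pi_0$ for every $t\in[0,1]$ and $\mu$-almost every $u\in\mathcal B(x,h)$. Then $D_T(x)\ge\min(\pi_0,h^\eta)$.*

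**(b)** *Under (E), $D_T(x)=\mathcal O((\ln T)^{-\eta\gamma})$ for $x\in\mathcal H_a$.*

The other lemmas concern $X=X^{\theta,p}$ and a fixed $x\in\mathcal H_a$. Let $\mathcal F_j$ be generated by the processes $\zeta_{k,i}$ with $i<j$. Define the standard Gaussian vector $Z^j(t)$ by
$$Z^j_k(t)=(1-v_{k,j})^{-1/2}\sum_{i<j}\sqrt{v_{k,i}-v_{k,i+1}}\;\zeta_{k,i}(e^it),\qquad k<\theta j.$$
Given $X_t=u$, its coordinates are independent with laws $N(\sqrt{1-v_{k,j}}\,u_k,\,v_{k,j})$.

Put $\Lambda(q)=\theta\int_0^1\psi_q(y^p,a)\,dy$. This function is differentiable and strictly convex on $]0,\infty[$. It satisfies $\Lambda(q)=(q-1)\theta J_a(q)$ for $q\ge1$, and $\Lambda'(1)=\theta J_a(1)$. For each $q>0$,
$$\sum_{k<\theta j}\psi_q(v_{k,j},x_k^2)=j\Lambda(q)+o(j).\tag{4}$$
Indeed, the terms without $x_k^2$ give Riemann sums of monotone integrable functions. For the remaining term, the definition of $\mathcal H_a$ gives
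$$\frac1{\theta j}\sum_{k<\theta j}f\Big(\frac k{\theta j}\Big)x_k^2\to a\int_0^1f$$
for step functions $f$, and hence for continuous $f$.

**Lemma 5.3.** *Under (G), $X^{\theta,p}$ has a continuous version. Under (E), $\omega(\delta)\asymp(\ln1/\delta)^{-\gamma}$.*

**Lemma 5.4.** *Assume (G), and let $w_h$ be the weight proportional to $\exp(-\|u-x\|^2/(2h^2))$. If $q\in]1,2]$ and $\theta J_a(q)<1$, then $\sup_{h>0}\|A_{w_h}\|_q<\infty$. Moreover, $b(w_h)\to0$ as $h\to0$, and $b(w_h)=\mathcal O(h^{\eta(p-1)/p})$ under (E).*

**Lemma 5.5.** *Assume (E). Let $q\ge1$, $s=\Lambda'(q)$, $\kappa=(q-1)s-\Lambda(q)$ and $\varepsilon\in]0,1[$. There is $c>0$ such that, for all large $j$, some event $\Omega_j$ satisfies*
$$P(\Omega_j)\le e^{-j(\kappa+s-1-3q\varepsilon)},\qquad P(\Omega_j|X_t=u)\ge\pi_j\ge e^{-j(\kappa+q\varepsilon)}$$
*for every $t\in[0,1]$ and $\mu$-almost every $u\in\mathcal B(x,cj^{-\gamma})$. If $q=1$, one can take $\pi_j\to1$.*

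**Proof of Lemma 5.1:** For admissible $V$, the Cauchy–Schwarz inequality gives
$$E(AV)\le E(A-M)_++T^{-1/2}\|A\wedge M\|_2 .$$
If $P(A>0)\le1/T$, equality holds for $M=0$ and $V=\mathbb 1_{A>0}$. Otherwise, by continuity, there is $M>0$ such that $V=1\wedge(A/M)$ has $EV^2=1/T$. Equality holds for this pair.

The choice $V=T^{-1/2}$ gives the lower bound on $K_T(A)$. The upper bound follows from Hölder's inequality, since $EV^{q'}\le EV^2$ for $q'\ge2$. □

**Proof of Lemma 5.2:** (a) Put $B=\mathcal B(x,h)$ and take $V=\mathbb 1_{\Omega_0}$. For every weight $w$,
$$b(w)+K_T(A_w)\ge h^\eta\int_{B^c}w\,d\mu+\pi_0\int_Bw\,d\mu .$$

(b) We have $\sum_{k>n}\lambda_k(1+x_k^2)\le Cn^{1-p}$. By Markov's inequality, $\sum_{k>n}\lambda_k(\xi_k-x_k)^2\le2Cn^{1-p}$ with probability at least $1/2$. Independently, $|\xi_k-x_k|\le(k/n)^{p/2}$ holds for all $k\le n$ with probability at least
$$\prod_{k\le n}c\,(k/n)^{p/2}e^{-x_k^2/2}\ge e^{-Cn}.$$
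Thus $B=\mathcal B(x,Cn^{-\gamma})$ has $\mu(B)\ge e^{-Cn}$. For $w=\mathbb 1_B/\mu(B)$, we have $\|A_w\|_2\le\mu(B)^{-1/2}$. Apply Lemma 5.1 with $n=\lceil c\ln T\rceil$ and $c$ small. □

**Proof of Lemma 5.3:** Split the sum in (1) at $j=i$. For $i\ge1$ and $|t-t'|\le e^{-2i}$, this gives
$$E(\xi_k(t)-\xi_k(t'))^2\le2e^{-i}+2v_{k,i}\le Cv_{k,i}.$$
We use a standard consequence of Gaussian concentration, see [4]. If $N$ centred Gaussian vectors have covariances of trace at most $\tau$ and operator norm at most $\nu$, then the maximum of their norms has $L^2$ norm at most $C(\tau+\nu\ln N)^{1/2}$.

For a set $\mathcal K$ of indices, let $X^{\mathcal K}$ be the corresponding partial sum in (1), and put
$$a_m^2=\sum_{k\in\mathcal K}\lambda_kv_{k,2^m}+2^m\max_{k\in\mathcal K}\lambda_kv_{k,2^m}.$$
Let $G_m$ be the grid in $[0,1]$ of mesh $\delta_m=8^{-2^m}\le e^{-2\cdot2^m}$. There are at most $e^{C2^m}$ pairs in $G_{m+1}$. So the largest increment of $X^{\mathcal K}$ between points of $G_{m+1}$ at distance at most $\delta_m$ has $L^2$ norm at most $Ca_m$. Chaining along these nested grids gives
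$$\Big\|\sup_{|t-t'|\le\delta_m}\|X^{\mathcal K}_t-X^{\mathcal K}_{t'}\|\Big\|_2\le C\sum_{i\ge m}a_i .\tag{5}$$
This holds first on the union of the grids and then, if the series converges, for a continuous version.

Take $\mathcal K=[2^l,2^{l+1}[$. For $m\ge l$,
$$a_m^2\le C2^l\lambda_{2^l}2^{-(m-l)(p-1)}.$$
The maximum of $\|X^{\mathcal K}_t\|$ over $G_l$ has $L^2$ norm at most $C(2^l\lambda_{2^l})^{1/2}$. Hence this block is continuous, and $E\sup_{[0,1]}\|X_t^{\mathcal K}\|^2\le C2^l\lambda_{2^l}$. The blocks are orthogonal and $\sum_l2^l\lambda_{2^l}<\infty$. Their sum therefore converges uniformly almost surely, which proves continuity.

Under (E), take all indices. Then $a_m^2\le C2^{m(1-p)}$, and (5) gives the upper bound on $\omega$. For $j=\lceil\ln1/\delta\rceil$,
$$E\|X_\delta-X_0\|^2\ge2\sum_{k\ge\theta j}\lambda_k\ge cj^{1-p}.$$
The equivalence of Gaussian moments gives the lower bound. □

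**Proof of Lemma 5.4:** Put $\tau_k=\lambda_k/(\lambda_k+h^2)$. Under $w_h\,d\mu$, the coordinates $u_k$ are independent with laws $N(\tau_kx_k,1-\tau_k)$. Hence
$$\int\|u-x\|^2w_h\,d\mu\le\sum_k\min(\lambda_k,h^2)(1+x_k^2).$$
This tends to $0$, and it is $\mathcal O(h^{2(p-1)/p})$ under (E). Jensen's inequality gives the claims on $b(w_h)$.

Let $M_j(t)=E(w_h(X_t)|\mathcal F_j)$. It is a function of $Z^j(t)$, namely the density of the law of $Z^j(t)$ under $w_h(X_t)\,dP$ with respect to its law under $P$. Under the first measure, the coordinates are independent with laws
$$N\big(\sqrt{1-v'_k}\,\sqrt{\tau_k}\,x_k,\ v_k'\big),\qquad v'_k=1-\tau_k(1-v_{k,j})\ge v_{k,j}.$$
For $q\ge1$, $\psi_q(v,z)$ is nonincreasing in $v$ and nondecreasing in $z$. So (2) and (4) give, uniformly in $h$,
$$\ln EM_j(t)^q=\sum_{k<\theta j}\psi_q(v_k',\tau_kx_k^2)\le j\Lambda(q)+o(j).\tag{6}$$

The martingale $A_j=E(A_{w_h}|\mathcal F_j)=\int_0^1M_j(t)\,dt$ starts at $1$ and converges to $A_{w_h}$ in $L^q$. Divide $[0,1]$ into $N=\lfloor e^j\rfloor$ equal intervals, and let $\Delta_i$ be the integral of $M_{j+1}-M_j$ over the $i$th one. Then $\|\Delta_i\|_q\le2N^{-1}\|M_{j+1}(0)\|_q$.

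Given $\mathcal F_j$, each $\Delta_i$ is centred. Those with indices of the same parity are conditionally independent, because the processes $\zeta_{k,j}(e^j\cdot)$ have dependence range $e^{-j}$. The inequality of von Bahr and Esseen [22] states that $E|\sum\Delta_i|^q\le2\sum E|\Delta_i|^q$ for independent centred variables and $1\le q\le2$. Applying it conditionally to each parity, and using (6), we get
$$E|A_{j+1}-A_j|^q\le CN^{1-q}EM_{j+1}(0)^q\le e^{-j(q-1)(1-\theta J_a(q))+o(j)}.$$
The $q$th roots of these bounds are summable, uniformly in $h$. □

**Proof of Lemma 5.5:** All vectors below are indexed by $k<\theta j$, and we write $v_k=v_{k,j}$. Let $g$ be a standard Gaussian vector and put
$$z_k=\sqrt{1-v_k}\,x_k+\sqrt{v_k}\,g_k .$$
Let $L$ be the density of the law of $z$ with respect to the standard Gaussian law. By (2) and (4), for every $\alpha>0$,
$$EL(g)^\alpha=EL(z)^{\alpha-1}=e^{j\Lambda(\alpha)+o(j)}.$$

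*The event.* Choose $e^{j+o(j)}$ points $t_i\in[0,1]$ such that every $t\in[0,1]$ is within $e^{-j}j^{-p-2}$ of one of them. Define
$$\Omega_j=\Big\{\max_i\ln L(Z^j(t_i))\ge(s-2\varepsilon)j\Big\}.$$
By Markov's inequality,
$$P(\Omega_j)\le\exp\{j(1+\Lambda(q)-qs+2q\varepsilon)+o(j)\}.$$
Since $1+\Lambda(q)-qs=-(\kappa+s-1)$, this proves the first bound.

*A lower bound for the vector $z$.* Tilt the law of $z$ by $L(z)^{q-1}$. Under the tilted law, $L(z)^\alpha$ has mean $\exp\{j(\Lambda(q+\alpha)-\Lambda(q))+o(j)\}$ for small $|\alpha|$. Chernoff's bound then shows that $|\ln L(z)-sj|\le\varepsilon j$ with tilted probability tending to $1$. Undoing the tilt,
$$P(\ln L(z)\ge(s-\varepsilon)j)\ge e^{-j(\kappa+(q-1)\varepsilon)+o(j)}.$$
Convexity gives $\kappa\ge0$. Choose $C_1$ such that $P(|g|>C_1\sqrt j)\le e^{-j(\kappa+q)}$, and set
$$\mathcal A_j=\{\ln L(z)\ge(s-\varepsilon)j,\ |g|\le C_1\sqrt j\},\qquad\pi_j=P(\mathcal A_j).$$
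Then $\pi_j\ge e^{-j(\kappa+q\varepsilon)}$ for large $j$. If $q=1$, there is no tilt and $\pi_j\to1$.

*Passage to nearby points and times.* Fix $t$ and a nearest point $t_i$. The correlation $r_k$ of $Z_k^j(t_i)$ and $\xi_k(t)$ satisfies
$$(1-j^{-p-2})\sqrt{1-v_k}\le r_k\le\sqrt{1-v_k}.$$
In particular, $|\sqrt{1-r_k^2}-\sqrt{v_k}|\le\sqrt2\,j^{-p/2-1}$. Given $X_t=u$, the vector $Z^j(t_i)$ has the law of $z'$, where
$$z'_k=r_ku_k+\sqrt{1-r_k^2}\,g_k .$$
Put $f_k=(z'_k-z_k)/\sqrt{v_k}$. By (E), $v_k^{-1/2}\le Cj^{p/2}\sqrt{\lambda_k}$. Also $\sum_{k<\theta j}x_k^2\le Cj$. Therefore
$$|f|\le Cj^{p/2}\|u-x\|+Cj^{-1}(\sqrt j+|g|).$$
If $\|u-x\|\le cj^{-\gamma}$, then on $\mathcal A_j$ we have $|f|\le Cc\sqrt j+o(1)$ and $|z|\le C\sqrt j$. Since $|z'-z|\le|f|$,
$$\ln L(z')-\ln L(z)=\frac{|g|^2-|g+f|^2+|z'|^2-|z|^2}{2}\ge-|f|\,(|g|+|f|+|z|).$$
For $c$ small and $j$ large, the right side is at least $-\varepsilon j$ on $\mathcal A_j$. Thus $P(\Omega_j|X_t=u)\ge\pi_j$. □

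**Proof of Theorem 3.1:** *Upper bound.* Let $n=\lfloor T\rfloor$, and set
$$U_k=\int_k^{k+1}Y_tw(X_t)\,dt,\qquad A_k=\int_k^{k+1}w(X_t)\,dt .$$
Write $\bar U$ and $\bar A$ for their means over $0\le k<n$. Each integral lies in the closed linear span of its integrand, so the mixing coefficients apply to it.

Since $|U_k|\le A_k$, truncating $U_k$ at $\pm M$ gives
$$E|\bar U-E\bar U|\le2E(A_w-M)_++\sqrt{(1+2S)/n}\;\|A_w\wedge M\|_2 .$$
We have $n\ge T/2$ and $S\ge2$. By Lemma 5.1, the right side is at most $\sqrt{5S}\,K_T(A_w)$ for a suitable $M$. The same bound holds for $E|\bar A-1|$.

Now $|\widehat r_w|\le1$, $|E\bar U-r(x)|\le b(w)$, and $\widehat r_w=\bar U+\widehat r_w(1-\bar A)$. This proves (3) and the upper bound.

*Duality.* By the proof of Lemma 5.1, the supremum defining $K_T(A_w)$ may be restricted to variables $V$ measurable with respect to $\sigma(X_t,0\le t\le1)$. These form a convex, weakly compact subset $\mathcal V$ of $L^2$. For $V\in\mathcal V$, the Radon–Nikodym theorem gives a Borel function $g_V:\mathcal H\to[0,1]$ such that
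$$E\Big(V\int_0^1f(X_t)\,dt\Big)=\int fg_V\,d\mu\qquad\text{for all bounded Borel }f .$$
The function $(w,V)\mapsto b(w)+E(A_wV)$ is affine in each variable and weakly continuous in $V$. By the minimax theorem [13], the infimum over the convex set of weights and the maximum over the compact convex set $\mathcal V$ can be exchanged. Hence
$$D:=D_T(x)=\max_{V\in\mathcal V}\ \operatorname*{ess\,inf}_{\mu}\ \{d(\cdot,x)^\eta+g_V\}.$$
Fix a maximizer $V$. There is then a Borel function $\phi:\mathcal H\to[0,1]$ with
$$\phi\,g_V=(D-d(\cdot,x)^\eta)_+\qquad\mu\text{-a.e.}$$

*Two stationary responses.* Write $V=\Phi(X_{t_1},X_{t_2},\dots)$ with $t_i\in[0,1]$ and $\Phi$ measurable with values in $[0,1]$. Put $V_\tau=\Phi(X_{\tau+t_1},X_{\tau+t_2},\dots)$.

Take a unit rate Poisson process on $\mathbb R$, independent of $X$, with independent marks $\chi_\tau$ uniform on $]-1,1[$. Retain a point $\tau$ if there is no point in $]\tau,\tau+1[$. The retained points have intensity $e^{-1}$, and their intervals $[\tau,\tau+1[$ are disjoint. For $i\in\{0,1\}$, define
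$$Y^{(i)}_t=\phi(X_t)\sum_{\tau\text{ retained}}\mathbb 1_{[\tau,\tau+1[}(t)\,\operatorname{sign}(iV_\tau-\chi_\tau).$$

Both pairs $(X,Y^{(i)})$ are stationary, and $|Y^{(i)}_t|\le1$. The variable $Y^{(i)}_t$ depends only on $X$ and the marked Poisson process over $[t-1,t+1]$. The maximal correlation of independent pairs of $\sigma$-fields, joined together, is the larger of their maximal correlations (Csáki–Fischer, see [7]). So $\rho_{(X,Y^{(i)})}(k)\le\rho_X(k-2)$ for $k\ge2$, and $S(X,Y^{(i)})\le S$.

Given $X$ and the Poisson points, the signs are independent with means $iV_\tau$. For bounded $f$, Campbell's formula and stationarity give
$$E\big(f(X_0)Y_0^{(i)}\big)=\frac ie\int_0^1E\big(Vf(X_t)\phi(X_t)\big)\,dt=\frac ie\int f\phi\,g_V\,d\mu .$$
The regression functions are therefore
$$r_0=0,\qquad r_1=e^{-1}(D-d(\cdot,x)^\eta)_+ .$$
Both satisfy the Hölder condition, so both pairs belong to $\mathcal P$.

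*Testing.* Reveal $X$, the Poisson points, and the signs of the retained points in $]-1,T]$. The observations are the same function of these data under both models. The Kullback divergence of a sign with mean $m$ from a fair sign is at most $m^2$. So the divergence between the two models is at most
$$e^{-1}(T+1)EV^2\le2/e .$$
By Pinsker's inequality, their total variation distance is at most $e^{-1/2}$. Le Cam's two-point bound gives
$$R_T(x)\ge\frac{D}{2e}\,(1-e^{-1/2})\ge\frac D{14}.\qquad\square$$

**Proof of Corollary 3.1:** For the upper bound, apply (3) to the response $\mathbb 1_{Y_t\le y}$. For the lower bound, take an independent, continuous, stationary, $1$-dependent process $\chi'$ with uniform marginal law on $]-1,1[$. The responses $y-\operatorname{sign}(Y_t^{(i)}-\chi'_t)$ satisfy the same mixing bound and have $F(y|\cdot)=(1+r_i)/2$. They are obtained from $Y^{(i)}$ by a common randomization, so the testing bound still applies. □

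**Proof of Theorem 3.2:** Lemma 5.1 and Theorem 3.1 always give $R_T(x)\ge T^{-1/2}/14$. If item 3 holds, then $b(w_n)\to0$ and
$$K_T(A_{w_n})\le\|A_{w_n}-\ell\|_1+T^{-1/2}\|\ell\|_2 .$$
Thus $D_T(x)\le T^{-1/2}\|\ell\|_2$, which gives item 2. Item 2 implies item 1.

Assume item 1. By Theorem 3.1 and Lemma 5.1, there are weights $w_n$ and levels $M_n$ such that
$$b(w_n)\to0,\qquad E(A_{w_n}-M_n)_+\to0,\qquad\sup_n\|A_{w_n}\wedge M_n\|_2<\infty .$$
For some $h_n\to0$, the mass of $w_n\,d\mu$ outside $\mathcal B(x,h_n)$ tends to $0$. Restrict $w_n$ to this ball and renormalize it. The resulting weights $w'_n$ satisfy $\|A_{w_n'}-A_{w_n}\wedge M_n\|_1\to0$.

Along a subsequence, $A_{w_n}\wedge M_n$ converges weakly in $L^2$ to some $\ell$. By Mazur's lemma, convex combinations of the tails of this subsequence converge to $\ell$ in $L^2$. The same combinations of the $w_n'$ are weights with shrinking supports, and their occupation times converge to $\ell$ in $L^1$. This is item 3. □

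**Proof of Theorem 3.3:** *2 implies 3.* Suppose $I(t)<\infty$. The range of $\Pi_t$ has an orthonormal basis $(g_k)$ of eigenvectors of $\Pi_t\Pi_0\Pi_t$, with eigenvalues $\nu_k<1$. Expand $X_t=\sum g_ku_k$, where $u_k=E(g_kX_t)$. Then
$$X':=X_t-E(X_t|X_0)=\sum_k(g_k-\Pi_0g_k)u_k .$$
The coefficients are independent $N(0,1-\nu_k)$ variables, independent of $X_0$. Since $N(0,1-\nu)\le(1-\nu)^{-1/2}N(0,1)$ as measures, the law of $X'$ is at most $e^{I(t)}\mu$.

Anderson's inequality says that a centred Gaussian measure gives the largest mass, among the translates of a ball, to the centred one, see [4]. Hence, for every $x$,
$$P\big(X_0\in\mathcal B(x,h),X_t\in\mathcal B(x,h)\big)\le e^{I(t)}\mu(\mathcal B(x,h))\,\mu(\mathcal B(0,h)).\tag{7}$$
This gives item 3. If $x$ has finite Cameron–Martin norm $\|x\|_\mu$, then $\mu(\mathcal B(0,h))\le e^{\|x\|_\mu^2/2}\mu(\mathcal B(x,h))$. So item 3 also holds for balls centred at such an $x$.

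*3 implies 1.* Take $w=\mathbb 1_B/\mu(B)$ and cut $[0,1]$ into finitely many intervals shorter than $\delta$. Item 3 bounds $\|A_w\|_2$ uniformly in the radius of $B$. Let the radius tend to $0$, and apply Lemma 5.1 and Theorem 3.1. The same argument applies at Cameron–Martin points.

*1 implies 2.* By Theorem 3.2, there is a local time $\ell=\lim A_{w_m}\in L^2$ at $0$.

The variables $f(X_t)$, with $f\in\mathcal L$ and $t\in\mathbb R$, span a dense subspace of the separable Gaussian Hilbert space of $X$. Indeed, a variable $g$ orthogonal to all of them has $E(gX_t)=0$ for every $t$, because $\mathcal L$ separates points. Choose an orthonormal basis $(g_i)$ in this subspace. Let $P_n$ project onto its first $n$ vectors, and let $Q_t$ be the matrix of $P_n\Pi_tP_n$.

For $\alpha\in]0,1[$, put
$$G=\sqrt\alpha\,(g_1,\dots,g_n)+\sqrt{1-\alpha}\,G',$$
where $G'$ is an independent standard Gaussian vector. Given $X_t=u$, the vector $G$ is Gaussian with covariance $\mathrm{Id}-\alpha Q_t$. By (F), its mean is a continuous linear function of $u$.

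Let $p_t$ be the density of $N(0,\mathrm{Id}-\alpha Q_t)$ with respect to $N(0,\mathrm{Id})$. For bounded continuous $f$, dominated convergence gives
$$E(\ell f(G))=\lim_m\int_0^1\!\!\int E(f(G)|X_t=u)\,w_m(u)\,\mu(du)\,dt=\int_0^1E(f(G)p_t(G))\,dt .$$
Thus $E(\ell|G)=\int_0^1p_t(G)\,dt$. A Gaussian integration now gives
$$E\ell^2\ge\int_0^1\!\!\int_0^1E(p_s(G)p_t(G))\,ds\,dt=\int_0^1\!\!\int_0^1\det(\mathrm{Id}-\alpha^2Q_sQ_t)^{-1/2}\,ds\,dt .$$
The logarithm of the last integrand is
$$\sum_{m\ge1}\frac{\alpha^{2m}}{2m}\operatorname{tr}(C_n^m),\qquad C_n=\Pi_sP_n\Pi_tP_n\Pi_s .$$
The positive operators $C_n^m$ converge strongly to $(\Pi_s\Pi_t\Pi_s)^m$. Let $n\to\infty$ and $\alpha\to1$. Fatou's lemma, applied to the traces, the series and the integral, gives
$$\int_0^1\!\!\int_0^1e^{I(t-s)}\,ds\,dt\le E\ell^2<\infty .\qquad\square$$

**Proof of Theorem 3.4:** Continuity is in Lemma 5.3. By Lemmas 5.1 and 5.4,
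$$D_T(x)\le b(w_h)+CT^{-(1-1/q)}\qquad\text{for all }h>0 .$$
Let $h\to0$ and apply Theorem 3.1. For the last assertion, take $q=2$ and use $\mu(\mathcal H_1)=1$ and Theorem 3.2. □

**Proof of Theorem 3.5:** The claim on $\omega$ is in Lemma 5.3.

*Upper bounds.* For $h_T=T^{-\ln\ln T}$, the bias $b(w_{h_T})$ is smaller than every power of $1/T$. Apply (3) with Lemmas 5.1 and 5.4, taking $q=2$ in (a) and letting $q\uparrow q_*$ in (b). If $q_*=1$, the upper bound is trivial. The upper bound in (c) follows from Lemma 5.2 (b).

*Lower bounds.* The lower bound in (a) holds for every design. For the others, use Lemma 5.5 with a value of $q$ such that $s>1$. Take $\varepsilon$ small and
$$j=\Big\lceil\frac{\ln T}{\kappa+s-1-3q\varepsilon}\Big\rceil .$$
Then $P(\Omega_j)\le1/T$, so Lemma 5.2 (a) and Theorem 3.1 give
$$14R_T(x)\ge\min\{\pi_j,(cj^{-\gamma})^\eta\}.\tag{8}$$

In case (c), take $q=1$. Then $s=\theta J_a(1)>1$ and $\pi_j\to1$, so (8) gives the result.

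In case (b), take any $q>q_*$. By strict convexity, $s>\Lambda(q)/(q-1)>1$. Also $0\le\kappa\le(q-1)(s-1)$. Letting $T\to\infty$ and then $\varepsilon\to0$ in (8), we get
$$\limsup_{T\to\infty}\frac{-\ln R_T(x)}{\ln T}\le\frac\kappa{\kappa+s-1}\le1-\frac1q .$$
Let $q\downarrow q_*$. □

**Proof of Theorem 3.6:** The upper bound follows from Lemma 5.2 (b).

Let $Q$ project onto $e_{n+1},\dots,e_{2n}$. By symmetry, convexity and (E),
$$E\|Q(X_0-x)\|\ge E\|QX_0\|\ge(2n\lambda_{2n}/\pi)^{1/2}\ge3c_1n^{-\gamma},$$
where $c_1>0$ depends only on $\mu$. Choose $c_2>0$ such that $c_1^2n^{-2\gamma}/(2\lambda_n)\ge3c_2n$ for all $n$. Put
$$c_0=c_1c_2^\gamma,\qquad\delta=e^{-c_2n},\qquad h=c_1n^{-\gamma}.$$
The hypothesis gives $\omega(\delta)\le h$ for large $n$. Hence $\Gamma=\inf_{0\le t\le\delta}\|Q(X_t-x)\|$ has mean at least $2h$.

Each $QX_t$ has covariance of operator norm at most $\lambda_n$. So $\Gamma$ is a $\sqrt{\lambda_n}$-Lipschitz function of a standard Gaussian sequence generating $X$. Gaussian concentration gives
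$$P(\Gamma\le h)\le e^{-h^2/(2\lambda_n)}\le e^{-3c_2n}.$$
Cover $[0,1]$ by at most $2/\delta$ intervals of length $\delta$. The event $\Omega_0$ that $X$ visits $\mathcal B(x,h)$ during $[0,1]$ then has probability at most $2e^{-2c_2n}$. For $n=\lceil c_2^{-1}\ln T\rceil$, this is at most $1/T$. Lemma 5.2 (a) with $\pi_0=1$ and Theorem 3.1 conclude the proof. □

## 6. Summary

The pointwise minimax risk in continuous time regression is determined, for each design, by a bias term and a truncated occupation time. This yields a necessary and sufficient condition for the parametric rate, and shows that the rate is attainable with infinite-dimensional Gaussian covariates. For a fixed marginal law such as Wiener measure, the time dependence alone can produce a parametric rate, any slower polynomial exponent, or a logarithmic rate. We have not determined the factor $T^{o(1)}$ in the intermediate regime, nor the corresponding uniform and integrated risks.
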